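# A four-thirds law for the sparsity of the trace-penalised squared-kernel discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nyström landmarks can be selected by convex optimisation, by minimising the squared-kernel discrepancy (SKD) to an initial measure plus a multiple of the trace of the approximate operator. We study how many landmarks this selects for the Gaussian kernel on $\mathbb R^d$, when the bandwidth $\ell$ tends to zero and the normalised penalty $\alpha$ is fixed. The initial measure has a bounded density $\rho$ vanishing at infinity. In every dimension, if $\rho$ is Lipschitz and larger than $\alpha$ on some ball, the minimiser has at least $c\,\ell^{-4d/3}$ support points. This is the power $4/3$ of the effective rank of the operator. In dimension one, if $\rho$ is real-analytic and $\alpha<\max\rho$ is a regular value, the number of atoms is asymptotic to
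$$\frac{3^{4/3}}{8\pi^{2/3}}\sum_j\Big(\frac{|I_j|}{\ell}\Big)^{4/3},$$
where the $I_j$ are the components of $\{\rho>\alpha\}$. The limiting density of the atoms is then proportional to the cube root of the distance to $\{\rho\le\alpha\}$.

## 1. Introduction

The cost of a Nyström approximation is governed by its number of landmarks. When the landmarks form the support of the solution to a penalised problem, this number is an output of the optimisation, and it has to be estimated before the method can be compared with others.

**1.1. Context and motivations.** Gauthier [9] shows that the SKD between two measures is the squared Hilbert-Schmidt (HS) distance between their integral operators. He also shows that it bounds two HS errors of the projection-based Nyström approximation, and he concludes by asking for a study of sparsity-inducing mechanisms in this framework. One may fix the number of atoms and optimise their locations [11], at the price of convexity. The convex alternative, due to Gauthier and Suykens [10], adds an $\ell^1$-type penalty such as the trace of the approximate operator.

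When the support is unrestricted, the penalised problem is a nonnegative Beurling lasso. Results on the support of such problems typically concern targets close to a sparse measure [6], and the analysis of particle descent in [5] assumes a sparse minimiser. In Nyström approximation the target is diffuse, and any sparsity is created by the penalty.

Similar discrete solutions occur for Gaussian-type minimal-energy measures [4], for mixture likelihoods [16], and for the Gaussian channel with amplitude constraint $A$. Their atoms are usually counted through the zeros of an entire function. For the channel, Dytso, Yagli, Poor and Shamai [7] obtained bounds of orders $A$ and $A^2$, and the lower bound was raised to $A\sqrt{\log A}$ in [18]. Mattingly, Transtrum, Abbott and Machta [15] observed the order $A^{4/3}$ numerically, and Abbott and Machta [1] derived it heuristically. The exponent $4/3$ is theirs. For the penalised SKD in dimension one, the standard zero count gives $O(\ell^{-2})$ atoms (Lemma 4.2), and we know of no earlier determination of the true order.

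**1.2. Contribution and organisation of the paper.** We prove the four-thirds law for the penalised SKD with Gaussian kernel: as a lower bound in every dimension, and with its exact constant for analytic densities in dimension one.

Section 2 sets up the problem. It also shows that $O(\ell^{-d})$ atoms suffice to minimise the criterion to any fixed relative accuracy.

Section 3 shows that the exact minimiser has at least $c\,\ell^{-4d/3}$ support points (Theorem 3.1). Where $\rho$ is Lipschitz and exceeds $\alpha$, the landmarks have covering radius $O(\ell^{4/3})$, and the projection-based error is at most $\exp(-c\ell^{-2/3})$. The proof is a weighted energy estimate in $\mathbb C^d$.

Section 4 gives the matching upper bound in dimension one, for analytic densities and regular values of $\alpha$ (Theorem 4.1). It compares the minimiser with randomly shifted, slowly deformed lattices.

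Section 5 is a concluding discussion. All proofs are in Appendix A.

## 2. Framework and notations

**2.1. The penalised criterion.** For $0<\ell\le1$, let
$$K(t,t')=\exp\big(-|t-t'|^2/(4\ell^2)\big),\qquad t,t'\in\mathbb R^d,$$
with reproducing kernel Hilbert space (RKHS) $\mathcal H$. Throughout, the initial measure is $\mathrm d\mu=\rho\,\mathrm dt$, where $\rho$ is a bounded probability density that tends to $0$ at infinity.

Following [9], the SKD of a finite positive measure $\eta$ is
$$D_\mu(\eta)=\iint K^2\,\mathrm d(\mu-\eta)\,\mathrm d(\mu-\eta).$$
We write $K_\eta$ for the reproducing kernel of the closed span of $\{K(\cdot,t):t\in\operatorname{supp}\eta\}$. This is the projection-based approximation of $K$.

For a fixed $\alpha>0$, the penalised criterion is
$$\mathcal J(\eta)=D_\mu(\eta)+2\alpha\,(2\pi\ell^2)^{d/2}\int K(t,t)\,\mathrm d\eta(t).$$
The factor $(2\pi\ell^2)^{d/2}=\int K^2(0,t)\,\mathrm dt$ puts $\alpha$ on the scale of $\rho$. In particular, the null measure is optimal when $\alpha\ge\sup\rho$. We denote the minimiser by $\nu_\ell$ and its support by $S_\ell$.

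**2.2. Rescaling.** We set
$$A=1/\ell,\qquad T=A^{2/3},\qquad m(x)=\rho(x/A)-\alpha .$$
Let $\nu$ be $A^d$ times the image of $\nu_\ell$ under $t\mapsto At$, and let $S=AS_\ell$. With $\varphi$ the standard Gaussian density, we define
$$\sigma=\nu-m\,\mathrm dx,\qquad F=\varphi*\sigma .$$
Constants $c,C>0$ do not depend on $A$ and may change from line to line. Limits are taken as $A\to\infty$, and $\mathrm B(x,r)$ is an open ball.

**LEMMA 2.1.** *The minimiser exists and is unique. We have $F\ge0$ on $\mathbb R^d$ and $F=0$ on $S$. Moreover, $F(x)\ge\alpha/2$ for $|x|\ge CA$, and $|\sigma|(\mathrm B(x,1))\le C$ for all $x$. The function $F$ is entire, and*
$$|F(x+iy)|\le Ce^{|y|^2/2}. \tag{2.1}$$

**LEMMA 2.2.** *For $0<\varepsilon<1$, some positive measure $\eta$ with at most $C(\varepsilon\ell)^{-d}$ atoms satisfies $\mathcal J(\eta)\le(1+C\varepsilon^2)\mathcal J(\nu_\ell)$.*

*Remark 2.3.* The effective rank of the initial operator, defined as its squared trace over its squared HS norm, is $1/\iint K^2\,\mathrm d\mu\,\mathrm d\mu\asymp\ell^{-d}$. The near-minimisers of Lemma 2.2 have at most this order of size. ⊲

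## 3. A lower bound in every dimension

We consider the following condition.

**(H.1)** $\Omega$ is a nonempty open set on which $\rho$ is locally Lipschitz and $\rho>\alpha$.

Such a set is bounded. We define
$$\kappa(t)=\big(6\pi\operatorname{dist}(t,\mathbb R^d\setminus\Omega)\big)^{1/3}.$$
Let $v_d$ be the volume of the unit ball, and $r_d^2$ the first Dirichlet eigenvalue of the ball of radius $1/2$. Thus $v_1=2$ and $r_1=\pi$.

**THEOREM 3.1.** *Under (H.1), the following hold as $\ell\to0$.*

*(i) Uniformly in $t\in\mathbb R^d$, $\;F(At)\le\exp\big(-T(\tfrac12\kappa(t)^2-o(1))\big)$.*

*(ii) Uniformly on compact subsets of $\Omega$, $\;\operatorname{dist}(t,S_\ell)\le(r_d+o(1))\,\ell^{4/3}/\kappa(t)$.*

*(iii) For every open set $O$,*
$$\liminf\ \ell^{4d/3}\,\#(S_\ell\cap O)\ \ge\ \frac1{v_dr_d^d}\int_O\kappa^d\,\mathrm dt .$$

*(iv) For every $t\in\Omega$, $\;K(t,t)-K_{\nu_\ell}(t,t)\le\exp\big(-\ell^{-2/3}(\tfrac14\kappa(t)^2-o(1))\big)$.*

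The number of landmarks thus exceeds the effective rank by a factor of order at least $\ell^{-d/3}$.

The proof uses three lemmas. The first is a form of the description of the Gaussian RKHS as a Bargmann space [3, 17].

**LEMMA 3.2.** *Let $H$ be entire, with $|H(x+iy)|\le C_He^{-\varepsilon|x|^2+\tau|y|^2}$ for some $\varepsilon>0$ and $\tau<3/2$. Then*
$$\int H\,\mathrm d\sigma=\Big(\frac2\pi\Big)^{d/2}\int_{\mathbb C^d}H(z)\overline{F(z)}\,e^{-2|y|^2}\,\mathrm dx\,\mathrm dy .$$

**LEMMA 3.3.** *Let $v\ge0$ be continuous with compact support. Suppose that $F(At)\le e^{-T(v(t)-o(1))}$ uniformly in $t$, along a sequence $A\to\infty$. Then $|\nabla F(At)|$ satisfies a bound of the same form and, uniformly in $t,\xi\in\mathbb R^d$,*
$$T^{-1}\log\big|F(At+iA^{1/3}\xi)\big|\le\tfrac12|\xi|^2-\tfrac12\big(\sqrt{2v(t)}-|\xi|\big)_+^2+o(1). \tag{3.1}$$

The third lemma detects holes in $S$. It uses band-limited functions of the type studied by Logan [14] and Yudin [19].

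**LEMMA 3.4.** *Let $r>r_d$ and $c_0>0$, and let $\rho$ be Lipschitz near a compact set $E$. There are $c,k_*>0$ with the following property. If $x_0\in AE$, $m(x_0)\ge c_0/A$, $k\ge k_*$ and $S\cap\mathrm B(x_0,r/k)=\emptyset$, then*
$$\max_{|y|\le k}e^{-|y|^2/2}|F(x_0+iy)|\ge ck^{-d}/A .$$

*Remark 3.5.* No general upper bound holds for $d\ge2$. If $\rho$ is radial, then $S_\ell$ is rotation-invariant by uniqueness. Under (H.1), it is therefore infinite for small $\ell$. ⊲

## 4. Exact asymptotics in dimension one

We now assume the following.

**(H.2)** $d=1$, $\rho$ is continuous, and $0<\alpha<\max\rho$. The density $\rho$ is real-analytic near $\{\rho\ge\alpha\}$, and $\rho'\ne0$ wherever $\rho=\alpha$.

Then $\Omega=\{\rho>\alpha\}$ satisfies (H.1). It is a finite union of intervals $I_1,\dots,I_J$ with disjoint closures. A finite Gaussian mixture satisfies (H.2) for all but finitely many $\alpha\in(0,\max\rho)$.

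**THEOREM 4.1.** *Under (H.2), the set $S_\ell$ is finite and, as $\ell\to0$,*
$$\ell^{4/3}\sum_{s\in S_\ell}\delta_s\ \longrightarrow\ \frac1{2\pi}\big(6\pi\operatorname{dist}(t,\{\rho\le\alpha\})\big)^{1/3}\,\mathrm dt$$
*weakly. In particular,*
$$\#S_\ell\sim\frac{3^{4/3}}{8\pi^{2/3}}\sum_{j=1}^J\Big(\frac{|I_j|}\ell\Big)^{4/3}.$$

The constant is approximately $0.252$. To leading order, the distribution of the landmarks depends on $\rho$ and $\alpha$ only through the set $\{\rho>\alpha\}$.

**4.1. Comparison with deformed lattices.** We start from what the classical zero-counting arguments [7, 13, 16] give.

**LEMMA 4.2.** *Under (H.2), $\#S\le CA^2$, and at most $J$ atoms lie outside $A\Omega$.*

Fix a component $(a,b)$ of $\Omega$, and set $I=(Aa,Ab)$. We call $Aa$ and $Ab$ the edges, and write $\delta(x)$ for the distance from $x$ to the nearer edge. Let $x_1<\dots<x_n$ be the atoms in $I$. We define their *local frequency* by
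$$f(x)=\frac{2\pi}{x_{j+1}-x_j}\ \text{ on }[x_j,x_{j+1}),\qquad f=0\ \text{ elsewhere}.$$
By Theorem 3.1(ii),
$$f(At)\ge(\kappa(t)-o(1))A^{1/3}\quad\text{uniformly on compact subsets of }(a,b). \tag{4.1}$$

For the reverse inequality, we compare $f^3$ with concave functions. Given $M\ge1$, a *test function* is
$$Q(z)=q_0+q_1z-\sum_{i=1}^2\beta_i\sqrt{(z-p_i)^2+B_i^2},\qquad q_0,q_1\in\mathbb R,\quad\beta_i\ge0,\quad p_i\in\bar I,$$
such that, with $\lambda^3=\max_{\bar I}Q$,
$$|q_1|+\beta_1+\beta_2\le M,\qquad\min_{\bar I}Q\ge\lambda^3/M,\qquad A^{1/10}\le\lambda\le MA^{1/3},\qquad B_i\ge10\lambda .$$
We associate with it
$$k=Q^{1/3},\qquad\Pi=\frac{k}{k^2+\delta^2},\qquad\varpi_i(x)=\frac{B_i^2}{2\big((x-p_i)^2+B_i^2\big)^{3/2}} .$$
Each $\varpi_i$ is a probability density, with mass $R/\sqrt{1+R^2}$ on $[p_i-RB_i,p_i+RB_i]$. We have $-Q''=2\sum_i\beta_i\varpi_i$. Sets defined by inequalities on $f$ are understood as subsets of $I$.

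**THEOREM 4.3.** *Assume (H.2), and fix $M\ge1$ and $\varepsilon>0$. Uniformly over test functions,*
$$\sum_{i=1}^2\Big(1-\frac{4\lambda}{B_i}\Big)\beta_i\int_{\{f\ge(1+\varepsilon)k\}}\varpi_i\ \le\ 6\pi+6\int_{\{f\ge k/3\}}\Pi+o(1)\ \le\ 12\pi+o(1). \tag{4.2}$$

*Remark 4.4.* Apart from the edge term and the factors $1-4\lambda/B_i$, (4.2) says that the slope of $Q$ can drop by at most $12\pi$ on the set where $Q$ lies below $f^3$. The slope of the lower bound $\kappa^3$ drops by exactly $12\pi$ at the midpoint. This is why the two bounds meet. ⊲

**4.2. Local counts.** Three choices of test function give the following estimates.

**LEMMA 4.5.** *Assume (H.2).*

*(i) For every $c>0$, $\;\int_{\{f\ge cA^{1/3}\}}A^{1/3}(A^{1/3}+\delta)^{-2}\,\mathrm dx\to0$.*

*(ii) For large $A$, every interval of length $A^{1/3}$ that meets $\bar I$ contains at most $CA^{2/3}$ atoms.*

*(iii) For every $t_0\in(a,b)$ other than the midpoint, there is $R$ such that*
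$$\limsup\ A^{-1/3}\inf\big\{f(x):|x-At_0|\le R^2A^{1/3}\big\}\le\kappa(t_0).$$

Part (iii) provides a single gap of the predicted length near $At_0$. By a rigidity argument for subharmonic functions, one such gap determines the local density of the zeros of $F$.

**LEMMA 4.6.** *Under (H.2), for every $t_0\in(a,b)$ other than the midpoint,*
$$\limsup\ A^{-2/3}\,\#\big(S\cap[At_0,At_0+A^{1/3}]\big)\le\kappa(t_0)/(2\pi).$$

## 5. Concluding discussion

For the Gaussian kernel at small bandwidth, a fixed trace penalty does not bring the number of landmarks down to the order of the effective rank. Under (H.2), it acts as a threshold on the density. At most $J$ landmarks lie where $\rho\le\alpha$, and the remaining region is oversampled by a factor of order $\ell^{-1/3}$.

The extra landmarks make the projection-based approximation very accurate in that region. They have little effect on the criterion itself, as Lemma 2.2 shows. When sparsity is the aim, nearby atoms of the minimiser should therefore be merged.

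Our upper bound uses analyticity across the boundary of $\Omega$. For densities with jumps, such as the uniform density, we obtain only the lower bound. We have not treated penalties $\alpha$ that vary with $\ell$, or finite candidate sets. The channel problem of [1, 15] has a non-quadratic criterion, and our theorems make no claim about it.

## Appendix A. Proofs

**Proof of Lemma 2.1.** A minimising sequence has bounded mass, so it has a vague limit point. The mass and the energy $\iint K^2\,\mathrm d\eta\,\mathrm d\eta$ are vaguely lower semicontinuous. The cross term is continuous along the sequence, because $\int K^2(\cdot,t)\,\mathrm d\mu(t)$ vanishes at infinity. A minimiser therefore exists. It is unique because the Fourier transform of the Gaussian is positive, which makes $\mathcal J$ strictly convex.

After rescaling, $\mathcal J$ is a positive multiple of
$$\tilde{\mathcal J}(\eta)=\iint\varphi(x-x')\,\mathrm d(\eta-\tilde\mu)\,\mathrm d(\eta-\tilde\mu)+2\alpha\,\eta(\mathbb R^d),\qquad\mathrm d\tilde\mu=\rho(x/A)\,\mathrm dx .$$
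Its first variation at $\nu$ is $2F$. Adding a Dirac mass gives $F\ge0$, and rescaling $\nu$ gives $\int F\,\mathrm d\nu=0$. Hence $F=0$ on $S$.

We have $F\ge\alpha-\varphi*\tilde\mu\ge\alpha/2$ for $|x|\ge CA$. On $S$ we have $\varphi*\nu=\varphi*m\le\sup\rho$, which bounds the $\nu$-mass of unit balls. Finally,
$$F(x+iy)=e^{|y|^2/2}\int\varphi(x-s)\,e^{iy\cdot(s-x)}\,\mathrm d\sigma(s), \tag{A.1}$$
which gives (2.1). ∎

**Proof of Lemma 2.2.** Let $\eta$ be the image of $\nu$ under rounding to $\varepsilon\mathbb Z^d$. It has at most $C(A/\varepsilon)^d$ atoms, and
$$\tilde{\mathcal J}(\eta)-\tilde{\mathcal J}(\nu)=2\int F\,\mathrm d\eta+\iint\varphi(x-x')\,\mathrm d(\eta-\nu)\,\mathrm d(\eta-\nu).$$
Both $F$ and $\nabla F$ vanish on $S$, and $\nabla^2F$ is bounded. So the first term is at most $C\varepsilon^2\nu(\mathbb R^d)$. The second is the integral against $\nu\times\nu$ of a double difference of $\varphi$, which is $O(\varepsilon^2e^{-|x-x'|^2/4})$. It therefore satisfies the same bound. We conclude with $2\alpha\nu(\mathbb R^d)\le\tilde{\mathcal J}(\nu)$. ∎

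**Proof of Lemma 3.2.** For real $s$ and $\zeta=z-s$,
$$\overline{\varphi(\zeta)}\,e^{-2|y|^2}=(2\pi)^{-d/2}e^{\zeta\cdot\zeta/2}e^{-|\zeta|^2}.$$
By the mean value property, the integral of $H(z)$ against this function is $(\pi/2)^{d/2}H(s)$. We integrate with respect to $\mathrm d\sigma(s)$. Fubini's theorem applies since $\int|\varphi(z-s)|\,\mathrm d|\sigma|(s)\le Ce^{|y|^2/2}$. ∎

**Proof of Lemma 3.3.** Fix $\varepsilon>0$. Suppose $v(t)>\varepsilon$, and set $k^2=2T(v(t)-\varepsilon)$. Since $k^2=o(A)$, we have $F\le e^{-k^2/2}$ on $\mathrm B(At,k^2)$ for large $A$, uniformly in $t$. For a real unit vector $u$, consider
$$\zeta\mapsto F(At+\zeta u)\exp\big(k^2/2+ik\zeta-\zeta^2/k^2\big),\qquad0\le\operatorname{Im}\zeta\le k .$$
By the preceding bound and (2.1), this function is bounded by $C$ on both boundary lines. It tends to $0$ at infinity. The maximum principle gives
$$|F(At+iy)|\le Ce^{-k^2/2+k|y|}\qquad\text{for }|y|\le k .$$
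When $|y|>k$ or $v(t)\le\varepsilon$, we use (2.1). Letting $\varepsilon\to0$ proves (3.1). The gradient bound follows from Cauchy's estimate on discs of radius one. ∎

**Proof of Lemma 3.4.** Since $r>r_d$, there is a real even Schwartz function $g$, with Fourier transform supported in $\mathrm B(0,1/2)$, such that $\int|x|^2g^2<r^2\int g^2$. Set $h=(r^2-|x|^2)g^2$. Then $\int h>0$, $h\le0$ outside $\mathrm B(0,r)$, and $h(x)=\int_{|\xi|\le1}\hat h(\xi)e^{i\xi\cdot x}\,\mathrm d\xi$.

By (A.1), and since $h(k(s-x_0))\le0$ on $S$,
$$\begin{aligned}-\int\hat h(\xi)e^{-k^2|\xi|^2/2}F(x_0+ik\xi)\,\mathrm d\xi&=-\int h(k(s-x_0))\varphi(s-x_0)\,\mathrm d\sigma(s)\\&\ge k^{-d}\int h(s)\varphi(s/k)\,m(x_0+s/k)\,\mathrm ds .\end{aligned}$$
As $\rho$ is bounded, and Lipschitz near $E$, we have $|m(x_0+s)-m(x_0)|\le C|s|/A$ for all $s$. The last integral is thus at least $m(x_0)(c-C/k)-C/(Ak)$. This is at least $c'/A$ for large $k$. ∎

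**Proof of Theorem 3.1.** *Part (i).* We combine an exponential weight, in the manner of Agmon [2], with the touching argument used for viscosity solutions [8].

Take a closed ball in $\Omega$ with centre $t_*$ and radius $R$. For $0<\chi_0<\pi$ and $0<\varepsilon<R$, set
$$q(t)=\tfrac12\Big[6\chi_0\Big(R-\sqrt{|t-t_*|^2+\varepsilon^2}\Big)\Big]_+^{2/3}.$$
Where $q>0$, this function is smooth and $|\nabla q|\sqrt{2q}\le2\chi_0$. We claim that
$$M_A=\sup_t\big(q(t)+T^{-1}\log F(At)\big)\quad\text{satisfies}\quad\limsup M_A\le0 .$$
The value $q(t_*)$ can be made arbitrarily close to $\kappa(t_*)^2/2$. Since $F\le C$, the claim and a finite covering of each compact set $\{\kappa\ge c\}$ give (i).

*Choice of the weight.* Suppose that $M_A\to M_\infty>0$ along a sequence, and let $t_A$ attain the supremum up to $o(1)$. As $F\le C$, we may assume that $t_A\to t_0$, with $q(t_0)\ge M_\infty$. In particular $t_0\in\Omega$. Lemma 3.3 applies with $v=(q-M_\infty)_+$, and
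$$F(At_A)=e^{-T(v(t_0)+o(1))}.$$
For $\Gamma$ large, the polynomial
$$p(t)=v(t_0)+\nabla q(t_0)\cdot(t-t_0)-\Gamma\,(t-t_0)\cdot(t-t_0)$$
satisfies $p\le v-|t-t_0|^2$ on $\mathbb R^d$. Choose $\gamma>0$ such that
$$\cos\chi+2\gamma\chi\sin\chi>0\qquad\text{for }|\chi|\le\chi_0 . \tag{A.2}$$
We set
$$w(z)=e^{Tp(z/A)},\qquad H=wF+\gamma\,\nabla w\cdot\nabla F,$$
and estimate $\int H\,\mathrm d\sigma$ in two ways.

*On $\mathbb R^d$.* Since $F$ and $\nabla F$ vanish on $S$, we have $\int H\,\mathrm d\sigma=-\int Hm$. Let $V$ be a ball centred at $t_0$ with closure in $\Omega$. At $x=At$, the quantities $|H|$ and $F|\nabla w|$ are at most $C(1+|t|)e^{-T(|t-t_0|^2-o(1))}$. Integration by parts on $AV$ gives
$$\int Hm=\int_{AV}F\,\big(wm-\gamma\operatorname{div}(m\nabla w)\big)+O(e^{-cT}).$$
On $AV$, we have $m\ge c$ and $\operatorname{div}(m\nabla w)=O(w/T)$. By the gradient bound of Lemma 3.3, $F\ge F(At_A)/2$ on a ball of radius $e^{-o(T)}\le1$ about $At_A$. On that ball, $wF\ge e^{-o(T)}$. As $F\ge0$, we obtain
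$$\int H\,\mathrm d\sigma\le-e^{-o(T)}. \tag{A.3}$$

*On $\mathbb C^d$.* We apply Lemma 3.2 and integrate by parts, using $\bar F\,\partial_jF=\partial_{z_j}|F|^2$ and $\partial_{z_j}(-2|y|^2)=2iy_j$. This gives
$$\int H\,\mathrm d\sigma=\Big(\frac2\pi\Big)^{d/2}\int\operatorname{Re}W\;|F|^2e^{-2|y|^2}\,\mathrm dx\,\mathrm dy,\qquad W=w-\gamma\sum_j\partial_j^2w-2i\gamma\,y\cdot\nabla w .$$
Write $z=At+iA^{1/3}\xi$ and $\chi=\xi\cdot\nabla p(t)$. Then $w=\exp(Tp(t)+i\chi+\Gamma|\xi|^2/T)$. Locally uniformly in $(t,\xi)$,
$$\operatorname{Re}W=e^{Tp(t)}\big(\cos\chi+2\gamma\chi\sin\chi+o(1)\big).$$
By (3.1), and up to a factor polynomial in $(t,\xi)$, the modulus of the integrand is at most $\exp\big(T(e(t,\xi)+o(1))+\Gamma|\xi|^2/T\big)$, where
$$e(t,\xi)=p-|\xi|^2-\big(\sqrt{2v}-|\xi|\big)_+^2\ \le\ -|t-t_0|^2-\big(|\xi|-\sqrt{v(t)/2}\big)^2 .$$
Outside any fixed neighbourhood of the compact set $\Sigma=\{t=t_0,\ |\xi|=\sqrt{v(t_0)/2}\}$, the integral is therefore $O(e^{-cT})$.

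On $\Sigma$, we have $|\chi|\le\frac12|\nabla q(t_0)|\sqrt{2q(t_0)}\le\chi_0$. By (A.2), the integrand is nonnegative near $\Sigma$ for large $A$. Hence $\int H\,\mathrm d\sigma\ge-Ce^{-cT}$, which contradicts (A.3).

*Part (ii).* By (i), the bound (3.1) holds with $v=\kappa^2/2$. For $k=(1-\varepsilon)\kappa(t)A^{1/3}$, it gives
$$\max_{|y|\le k}e^{-|y|^2/2}|F(At+iy)|\le e^{-cT},$$
uniformly on compact subsets of $\Omega$. By Lemma 3.4, $S$ meets $\mathrm B(At,r/k)$ for large $A$. We let $r\downarrow r_d$ and $\varepsilon\downarrow0$.

*Part (iii).* Let $E\subset O\cap\Omega$ be compact. By (ii), $E$ is covered by balls of radius $(r_d+o(1))\ell^{4/3}/\kappa(s)$, centred at points $s\in S_\ell\cap O$ within $o(1)$ of $E$. The integral of $\kappa^d$ over each ball is $(v_dr_d^d+o(1))\ell^{4d/3}$. We sum over the balls and let $E$ exhaust $O\cap\Omega$.

*Part (iv).* The error is the supremum of $g(t)^2$ over the functions $g$ in the unit ball of $\mathcal H$ that vanish on $S_\ell$. In rescaled variables, such a function is entire and satisfies $|g(x+iy)|^2\le e^{|y|^2}$.

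We apply Lemma 3.2 to $H(z)=g(z)^2e^{-(z-At)\cdot(z-At)/A}$. On both sides, the region $|x-At|>A^{9/10}$ contributes $O(\exp(-A^{3/4}))$. On the remaining region we have $m\ge c$, and we use (3.1) together with
$$\tfrac12|\xi|^2+\tfrac12(\kappa-|\xi|)_+^2\ge\tfrac14\kappa^2 .$$
Since $\int H\,\mathrm d\sigma=-\int Hm$, this gives
$$\int_{\mathrm B(At,1)}g^2\le e^{-T(\kappa(t)^2/4-o(1))}.$$
By Cauchy's estimates, the derivatives of $g$ of each order are bounded on $\mathbb R^d$, uniformly in $g$ and $A$. We conclude with the interpolation inequality $|g(At)|\le C_j\|g\|_{L^2}^{1-d/(2j)}\|g\|_{H^j}^{d/(2j)}$ on $\mathrm B(At,1)$, letting $j\to\infty$. ∎

**Proof of Lemma 4.2.** The first bound follows from Lemma 2.1 and Jensen's formula, on a disc of radius $O(A)$ centred at a point where $F\ge\alpha/2$.

Let $P$ be the monic polynomial with simple roots at the $2J$ endpoints of $A\Omega$ and double roots at the atoms inside $A\Omega$. Then $P\sigma$ is a nonzero positive measure. Consequently, $P(\mathrm d/\mathrm dx)$ maps $e^{x^2/2}F(x)=\int e^{xs}\varphi(s)\,\mathrm d\sigma(s)$ to a positive function. By Rolle's theorem, $F$ has at most $\deg P$ real zeros, counted with multiplicity. Every atom is a zero of order at least two, which gives the second bound. ∎

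**Proof of Theorem 4.3.** Implicit constants may depend on $M$. On $I$, we have $k\asymp\lambda$ and $k'=O(\lambda^{-2})$. Thus $k$ is constant up to a factor $1+o(1)$ within distance $\lambda^2$ of each edge, and $\int_I\Pi=\pi+o(1)$. This gives the second inequality in (4.2). For the first, we may assume $n\ge2$.

*Step 1: holomorphic extensions.* Let $I^+$ be the closed $4\lambda$-neighbourhood of $I$. Let $D(x)$ be the distance from $x$ to $\{Aa,Ab,p_1,p_2\}$, and set $r(x)=\lambda+D(x)$.

On the set $|\operatorname{Im}z|\le\frac12\max(10\lambda,D(\operatorname{Re}z))$,
$$\operatorname{Re}\big((z-p_i)^2+B_i^2\big)\ge\tfrac34\big((\operatorname{Re}z-p_i)^2+B_i^2\big).$$
So $Q$ is holomorphic there, with $Q'=O(1)$.

Suppose that $x\in I$, $D=D(x)\ge100\lambda$ and $|z-x|\le D/4$. The formula for $Q''$ gives $|Q''(z)|\le C|Q''(x)|$, and the reverse inequality up to a constant for real $z$. Since $Q$ is concave with $0<Q\le\lambda^3$ on $[x-D,x+D]$, we have $|Q'(x)|\le\lambda^3/D$ and $|Q''(x)|\le C\lambda^3/D^2$. Hence $|Q'(z)|\le C\lambda^3/D$.

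It follows that, for a small fixed $c_1>0$ and every $x\in I^+$, the function $k$ is holomorphic on the disc $|z-x|\le c_1r(x)+4\lambda$, with
$$|k(z)-k(x)|\le k(x)/10,\qquad k'(z)=O(\lambda^{-2}). \tag{A.4}$$
Let $\theta$ be a primitive of $k$, real on the real axis. By (H.2), and for $c_1$ small, on the same discs
$$m(z)=A^{-2}(z-Aa)(Ab-z)\,m_1(z/A), \tag{A.5}$$
where $m_1$ is holomorphic and zero-free near $[a,b]$, and positive on $[a,b]$.

*Step 2: amplitude and phase shift.* Set
$$\mathcal R(z,w)=\theta(z+w)-\theta(z)-k(z)w=\frac13\int_0^1(1-u)\,\frac{w^2\,Q'(z+uw)}{k(z+uw)^2}\,\mathrm du,$$
$$G(z,s)=m\big(z+ik(z)+s\big)\exp\big(i\mathcal R(z,ik(z)+s)\big).$$
We use $G$ for real $s$, in two ranges:

- $|z-x|\le c_1r(x)$ with $x\in I^+$, and $|s|\le\log A$;
- $z\in I$, and $|s|\le3\lambda$.

In both ranges, $z+ik(z)+s$ is at distance at least $c\lambda$ from the edges, by (A.4) and $r\le\lambda+\delta$. Also, $\partial_w\mathcal R=k(z+w)-k(z)=O(1/\lambda)$. Therefore
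$$\partial_s\log G=O(1/\lambda). \tag{A.6}$$
Moreover, $\mathcal R(z,ik(z))=\mathcal R_0(z)+O(\lambda^{-2})$, where
$$\mathcal R_0(z)=-\frac13\int_0^1(1-u)\,Q'\big(z+iuk(z)\big)\,\mathrm du=O(1).$$
In the first range we can thus write
$$Z(z):=e^{-k(z)^2/2}\int_{|s|\le\log A}\varphi(s)G(z,s)\,\mathrm ds=e^{-k^2/2}\,m(z+ik)\,e^{i\mathcal R_0}\,(1+E),$$
with $E$ holomorphic and $E=O(1/\lambda)$. Cauchy's estimate gives
$$\int_I|E'|\le\frac C\lambda\int_I\frac{\mathrm dx}{r(x)}=O\Big(\frac{\log A}\lambda\Big).$$

On the rectangle $\{\operatorname{Re}z\in I^+,\ |\operatorname{Im}z|\le\sqrt\lambda\}$, we have $Z=e^\Lambda$, with $\Lambda$ holomorphic and $\Lambda'=O(1/\lambda)$. We define
$$\Xi(z)=\exp\Big(\tfrac12\big(\Lambda(z)+\overline{\Lambda(\bar z)}\big)\Big),\qquad\psi(x)=\operatorname{Im}\Lambda(x).$$
Then $Z=\Xi e^{i\psi}$ on $I^+$. For $x\in I^+$ and $z$ in the rectangle,
$$cA^{-1}e^{-k(x)^2/2}\le\Xi(x)\le Ce^{-k(x)^2/2},\qquad|\Xi(z)|\le\Xi(x)e^{|z-x|},\qquad\psi'=O(1/\lambda). \tag{A.7}$$

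We next bound $\psi'$ from below on $I$. For $|y|\le\lambda\le B_i/10$, the logarithmic derivative of $\varpi_i$ at $x+iy$ has modulus at most $10/(3B_i)$. Hence
$$\operatorname{Re}\varpi_i(x+iy)\ge(1-4\lambda/B_i)\,\varpi_i(x).$$
By (A.5),
$$\Big|\operatorname{Im}\frac{m'}m(x+ik)\Big|\le2\Pi+O\Big(\frac\lambda{A^2}\Big),\qquad\Big|\frac{m'}m(x+ik)\Big|\le\frac C{\lambda+\delta}.$$
We differentiate $\psi=\operatorname{Re}\mathcal R_0+\arg m(x+ik)+\arg(1+E)$. The terms containing $k'$ or $E'$ have $L^1(I)$-norm $o(1)$. We obtain
$$\psi'\ge\frac13\sum_i\Big(1-\frac{4\lambda}{B_i}\Big)\beta_i\varpi_i-2\Pi-e_1,\qquad e_1\ge0,\quad\int_Ie_1=o(1). \tag{A.8}$$

*Step 3: the comparison measure.* For $\operatorname{Re}z\in I^+$ and $|\operatorname{Im}z|\le1$, set
$$m_*(z)=2(1-A^{-20})\int_{|y|\le\log A}\varphi(y)\,\Xi(z+iy)\,\mathrm dy .$$
This function is holomorphic, real on the real axis, and $O(e^{-c\lambda^2})$. For $\tau\in[0,2\pi)$, let
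$$L_\tau=\{s\in I^+:\theta(s)+\tau\in2\pi\mathbb Z\},\qquad\omega_\tau=\sum_{s\in L_\tau}\frac{2\pi}{k(s)}\,(m+m_*)(s)\,\delta_s .$$
We claim that, uniformly in $x\in I$ and in $\tau$,
$$F_\tau(x):=\varphi*(\omega_\tau-m)(x)=2\,\Xi(x)\Big[1-A^{-20}+\cos\big(\theta(x)+\psi(x)+\tau\big)+O(A^{-30})\Big]. \tag{A.9}$$

Put $X(z)=e^{i(\theta(z)+\tau)}$. Choose $x^-<x<x^+$ with $X(x^\pm)=-1$ and $2\lambda\le|x^\pm-x|\le3\lambda$. For $0<h\le\lambda$, let $\mathcal C_h$ be the polygonal path through $x^-$, $x^-+ih$, $x^++ih$ and $x^+$. If $g$ is holomorphic and real on the real axis, the residue theorem gives
$$\sum_{s\in L_\tau\cap(x^-,x^+)}\frac{2\pi}{k(s)}\,g(s)=\int_{x^-}^{x^+}g+2\operatorname{Re}\int_{\mathcal C_h}\frac{gX}{1-X}\,\mathrm dz . \tag{A.10}$$
By (A.4), $|X|\le e^{-c\lambda y}$ at height $y$. On the vertical sides, $X$ stays close to $-1$ for $y\le c/\lambda$. So $|1-X|\ge c$ on the whole path.

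We apply (A.10) twice. In both cases, the vertical sides and the part of the real line outside $(x^-,x^+)$ contribute $O(\lambda e^{-3\lambda^2/2})$. This is negligible by (A.7).

First take $g=\varphi(x-\cdot)\,m_*$ and $h=1$. The top side contributes $O(\Xi(x)e^{-c\lambda})$. The real integral equals
$$2(1-A^{-20})\iint\varphi(s)\varphi(y)\,\Xi(x+s+iy)\,\mathrm ds\,\mathrm dy,$$
taken over a rectangle that contains the disc of radius $\log A$ about the origin. We use the mean value property on this disc and (A.7) outside it. The real integral is then $2\Xi(x)(1-A^{-20}+O(A^{-30}))$.

Next take $g=\varphi(x-\cdot)\,m$ and $h=k(x)$. The real integral cancels against $\varphi*m$. On the top side, with $z=x+ik(x)+s$,
$$g(z)X(z)=e^{i(\theta(x)+\tau)}e^{-k(x)^2/2}\varphi(s)G(x,s),\qquad X(z)=O(e^{-c\lambda^2}).$$
By (A.6), the integral over the top side is $e^{i(\theta(x)+\tau)}Z(x)(1+O(A^{-30}))$. This proves (A.9).

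*Step 4: counting sign changes.* Call $\tau$ *good* if the following conditions hold:

- each $\theta(x_j)+\psi(x_j)+\tau$ is at distance at least $A^{-5}$ from $\pi+2\pi\mathbb Z$;
- $L_\tau$ is disjoint from $S$, and at distance at least $A^{-5}$ from the edges.

By Lemma 4.2, a uniform random $\tau$ is good with probability $1-O(A^{-3})$.

Let $N_\tau$ be the number of gaps $(x_j,x_{j+1})$ that meet $L_\tau$. Let $\tilde N_\tau$ be the number of gaps containing a point where $\theta+\psi+\tau\in\pi+2\pi\mathbb Z$. Fix a good $\tau$, and consider
$$F-F_\tau=\varphi*(\nu-\omega_\tau).$$

On $L_\tau$, the function $m+m_*$ has the sign of $m$. The negative atoms of the finitely supported measure $\nu-\omega_\tau$ are therefore exactly the points of $L_\tau\cap I$. They form at most $N_\tau+2$ consecutive blocks. By Descartes' rule for exponential sums [13], $F-F_\tau$ has at most $2N_\tau+4$ real zeros.

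By (A.9) and $F(x_j)=0$, the function $F-F_\tau$ is negative at every $x_j$. By (A.9) and $F\ge0$, it is positive somewhere in each of the $\tilde N_\tau$ gaps. It is also positive near $\pm\infty$, because the extreme atoms of $\nu-\omega_\tau$ are positive. So it has at least $2\tilde N_\tau+2$ zeros, and
$$\tilde N_\tau\le N_\tau+1 .$$

We now average over $\tau$. The values that are not good contribute at most $O(nA^{-3})=o(1)$. Let $\Theta_j$ and $\Psi_j$ be the integrals of $k$ and $\psi'$ over the $j$-th gap. Both $\theta$ and $\theta+\psi$ are increasing, so
$$\sum_{j=1}^{n-1}\Big(\min(2\pi,\Theta_j+\Psi_j)-\min(2\pi,\Theta_j)\Big)\le2\pi+o(1).$$
The $j$-th term equals $\vartheta_j\Psi_j$ for some $\vartheta_j\in[0,1]$. We have $\Psi_j=O(\lambda^{-2})\Theta_j$, and $k$ varies by a factor $1+o(1)$ over distances $O(1/\lambda)$. For large $A$, we may therefore take $\vartheta_j=1$ if $f\ge(1+\varepsilon)k$ somewhere in the gap, and $\vartheta_j=0$ if $f<k/3$ somewhere in the gap. Inserting (A.8) and multiplying by $3$ proves (4.2). ∎

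**Proof of Lemma 4.5.** *Part (i).* Fix $\beta\ge1$, set $B=A^{1/3}$, and take
$$Q(z)=\beta\Big(A(b-a)+4B-\sqrt{(z-Aa)^2+B^2}-\sqrt{(z-Ab)^2+B^2}\Big).$$
On $\bar I$, we have $2\beta B\le Q\le4\beta B$. So $\lambda\asymp A^{1/9}$, and $Q$ is a test function for large $A$. By (4.2),
$$\limsup\int_{\{f\ge cA^{1/3}\}}(\varpi_1+\varpi_2)\le12\pi/\beta .$$
As $\beta$ is arbitrary, the set $\{f\ge cA^{1/3},\ \delta\le RB\}$ has measure $o(B)$ for each fixed $R$. The region $\delta>RB$ contributes at most $2/R$ to the integral in (i). We let $R\to\infty$.

*Part (ii).* For $p\in\bar I$, take $\lambda^3=60\pi A(b-a)$, $B=10\lambda$ and
$$Q(z)=\lambda^3+30\pi\big(B-\sqrt{(z-p)^2+B^2}\big).$$
By (4.2), $\int_{\{f\ge2k\}}\varpi_1\le2/3+o(1)<1/\sqrt2$. So some $x'\in[p-B,p+B]$ satisfies $f(x')<2\lambda$.

We claim that $|F(z_0)|\ge A^{-2}$ at some point with $|z_0-p|\le C\lambda$.

- Suppose that $\delta(p)\le B+2$. We take the point $z_0\notin I$ at distance one from the nearer edge. By (H.2), $F(z_0)\ge-\varphi*m(z_0)=-m(z_0)+O(A^{-2})\ge c/A$.
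- Otherwise, $x'\in I$ and $\delta(x')\ge2$. Then $x'$ lies in the closure of an atom-free interval of length $\pi/\lambda$. At the centre of this interval, $m\ge c/A$. We apply Lemma 3.4 with $r=2\pi$ and $k=4\lambda$.

By (2.1) and Jensen's formula at $z_0$, the function $F$ has $O(\lambda^2+\log A)=O(A^{2/3})$ zeros within distance $A^{1/3}$ of $p$.

*Part (iii).* Let $t_1=(a+b)/2$. By symmetry, we may assume $t_0<t_1$. Set $u_0=t_0-a$ and $u_1=t_1-t_0$. Choose $R\ge10\kappa(t_1)$ such that
$$\chi_R:=\Big(1-\frac{4\kappa(t_1)}R\Big)\frac R{\sqrt{1+R^2}}>\frac{u_0}{u_0+u_1}. \tag{A.11}$$
Let $\varepsilon_1>0$ be small, and let $\varepsilon_2>0$ be much smaller. Let $\bar Q$ be the piecewise linear function with values
$$\varepsilon_2,\qquad\kappa(t_0)^3+\varepsilon_1,\qquad\kappa(t_1)^3-\varepsilon_2,\qquad\varepsilon_2$$
at $a,t_0,t_1,b$. It has the form $\bar q_0+q_1t-\beta_1|t-t_0|-\beta_2|t-t_1|$, with
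$$2\beta_1=\varepsilon_1\Big(\frac1{u_0}+\frac1{u_1}\Big)+O(\varepsilon_2),\qquad2\beta_2=12\pi-\frac{\varepsilon_1}{u_1}+O(\varepsilon_2).$$
By (A.11), $\chi_R\beta_1+\beta_2>6\pi$ when $\varepsilon_2$ is small enough.

Consider the test function with these $q_1,\beta_1,\beta_2$ and with
$$q_0=A\bar q_0,\qquad p_1=At_0,\qquad p_2=At_1,\qquad B_1=RA^{1/3},\qquad B_2=A^{1/2}.$$
Then $Q(At)/A\to\bar Q(t)$ uniformly, and $\lambda\le\kappa(t_1)A^{1/3}$ for large $A$. The edge term in (4.2) tends to zero by (i). For small $\varepsilon$, (4.1) gives $\int_{\{f\ge(1+\varepsilon)k\}}\varpi_2\to1$.

If $f\ge(1+\varepsilon)k$ held throughout $[p_1-RB_1,p_1+RB_1]$ along a sequence, (4.2) would give $\chi_R\beta_1+\beta_2\le6\pi$, which is false. The upper limit in (iii) is therefore at most $(1+\varepsilon)(\kappa(t_0)^3+\varepsilon_1)^{1/3}$. Since $R$ depends on neither $\varepsilon$ nor $\varepsilon_1$, we may let both tend to zero. ∎

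**Proof of Lemma 4.6.** We use the following compactness theorem [12, Theorem 4.1.9]. Suppose that subharmonic functions $U_j$ on $\mathbb C$ are locally uniformly bounded above, and do not tend to $-\infty$ locally uniformly. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $U$. Along this subsequence, $\limsup U_j(z_j)\le U(z)$ whenever $z_j\to z$.

Set $k_0=\kappa(t_0)A^{1/3}$ and
$$U_A(z)=k_0^{-2}\log|F(At_0+k_0z)|,\qquad z=x+iy .$$
By Theorem 3.1(i) and Lemma 3.3, locally uniformly,
$$U_A(z)\le\tfrac12y^2-\tfrac12(1-|y|)_+^2+o(1). \tag{A.12}$$
Lemma 4.5(iii) provides an atom-free interval of length $(2\pi-o(1))/k_0$, whose centre is within $R^2A^{1/3}+1$ of $At_0$. Fix $\varepsilon>0$, and apply Lemma 3.4 with $k=(1+\varepsilon)k_0$ and $r=\pi(1+\varepsilon/2)$. We obtain points $z_A$ with
$$|\operatorname{Re}z_A|\le R^2/\kappa(t_0)+1,\qquad|\operatorname{Im}z_A|\le1+\varepsilon,\qquad U_A(z_A)\ge\tfrac12(\operatorname{Im}z_A)^2-o(1).$$

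Every sequence $A\to\infty$ thus has a subsequence along which $U_A$ converges to some subharmonic $U$. This limit is symmetric under conjugation and satisfies (A.12) without the error term.

Letting $\varepsilon\to0$ and using upper semicontinuity, we find $z_*=x_*+iy_*$ with $0\le y_*\le1$ and $U(z_*)\ge y_*^2/2$. By (A.12), $y_*=1$ and $U(z_*)=1/2$.

The function $V=y-\frac12-U$ is superharmonic and nonnegative on $0<y<1$. Suppose that it is not identically zero there. It is then positive, and bounded below by a positive constant on the segment $\{|x-x_*|\le1,\ y=1/2\}$. On the rectangle $|x-x_*|\le1$, $1/2\le y\le1$, we compare $V$ with a small multiple of the harmonic function
$$\cos\big(\tfrac\pi2(x-x_*)\big)\sinh\big(\tfrac\pi2(1-y)\big).$$
This shows that, near $z_*$,
$$U\le y-\tfrac12+\tfrac12(y-1)_+^2-c\,(1-y)_+ .$$
The mean of $U$ on a small circle of radius $r$ about $z_*$ is then at most $\frac12+\frac12r^2-cr/\pi<U(z_*)$. This contradicts subharmonicity.

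Hence $U=|y|-\frac12$ on $|y|<1$. In this strip, $\Delta U/(2\pi)$ is the measure $\mathrm dx/\pi$ on the real axis. The measures $\Delta U_A/(2\pi)$ are $k_0^{-2}$ times the counting measures of the rescaled zeros of $F$, and they converge vaguely to $\Delta U/(2\pi)$. The number of zeros in $[At_0,At_0+A^{1/3}]$ is therefore at most
$$k_0^2\Big(\frac1{\pi\kappa(t_0)}+o(1)\Big)=\Big(\frac{\kappa(t_0)}\pi+o(1)\Big)A^{2/3}.$$
Each atom is a zero of order at least two, and the initial sequence was arbitrary. ∎

**Proof of Theorem 4.1.** For a component $(a,b)$, set
$$n_A(t)=A^{-2/3}\,\#\big(S\cap[At,At+A^{1/3}]\big).$$
Then
$$A^{-4/3}\,\#(S\cap I)\le\int_{a-A^{-2/3}}^bn_A(t)\,\mathrm dt .$$
The integrand is bounded by Lemma 4.5(ii). By Lemma 4.6 and Fatou's lemma, the upper limit of the integral is at most $\frac1{2\pi}\int_a^b\kappa$. Summing over the components and using Lemma 4.2, we obtain
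$$\limsup\ \ell^{4/3}\,\#S_\ell\le\frac1{2\pi}\int\kappa .$$
Theorem 3.1(iii) gives the reverse inequality on every open set, since $v_1r_1=2\pi$. Weak convergence follows from the portmanteau theorem. Finally,
$$\frac1{2\pi}\int_a^b\kappa=\frac3{4\pi}(6\pi)^{1/3}\Big(\frac{b-a}2\Big)^{4/3}=\frac{3^{4/3}}{8\pi^{2/3}}(b-a)^{4/3}.\qquad∎$$
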